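# The Exact Price of Information Asymmetry in Logically Constrained Teams with Independent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study teams in which each agent controls its own finite partially observable Markov decision process (POMDP). The dynamics are independent, the rewards add, and a conjunction of local temporal logic specifications must hold with probability at least $1-\delta$. We determine exactly how much such a team can lose by never communicating. For a deterministic horizon, finite or infinite, every centralized policy can be replaced by one that uses only a common random seed, preserves the law of each agent's run, and fails with probability at most $\psi(\delta)\sim\delta\log(1/\delta)/\log\log(1/\delta)$. For a finite horizon, the team can instead keep the risk $\delta$ and give up at most a $\delta$ fraction of its reward range. Both bounds are optimal for every $\delta$, and neither depends on the number of agents, the horizon, or the specifications. For fully observed agents with a finite horizon and given automata, they yield a polynomial-time planner with guarantees against the centralized optimum. Under a common random horizon, the first bound on the risk needed to match the reward persists within a factor $2+o(1)$ for conjunctions of safe and co-safe specifications. It fails for general specifications.

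## I. Introduction

Requirements on a fleet of autonomous systems are usually stated for the fleet as a whole. Consider inspection robots working in separate buildings. Each has its own task, such as "eventually finish the inspection and always avoid hazards." The operator wants to maximize total productivity while keeping the probability that *any* task fails below one percent.

The robots never interact physically, yet this requirement couples their decisions. Once one robot has failed, further failures are free. When one is likely to fail, risk becomes cheaper for the others. When several see rewarding but dangerous opportunities at once, it may pay to take all of them. An optimal policy can therefore depend on the joint state, whose range is exponential in the number of robots.

Kalagarla et al. [1] formulated reward maximization for teams with information asymmetry under constraints in finite linear temporal logic ($\mathrm{LTL}_f$). Their specifications include conjunctions of local formulae, and their agents share a random seed and observe each other's actions. Their algorithm calls an unconstrained multi-agent solver, which they note is intractable in general. A later compositional method [2] came close to the centralized optimum in experiments, and left the analysis of the optimality gap open.

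We ask how much information sharing can be worth when the logical constraint is the only coupling. Thus, throughout the paper, the dynamics are independent, the rewards are additive, and the specification is a conjunction of local ones. Our contributions are the following.

(i) For deterministic horizons, we find the smallest risk $\psi(\delta)$ at which a team that never communicates can always match a centralized team with risk $\delta$. A budget of $1\%$ grows to less than $4\%$, whatever the size of the team.

(ii) For finite horizons, we show that the worst-case loss at unchanged risk is exactly $\delta$ times the reward range.

(iii) For finite horizons, we attain both guarantees within $\epsilon$ times the reward range by solving $O(N/\epsilon)$ single-agent problems, where $N$ is the number of agents. We also prove an NP-hardness result for every risk inflation factor below two, even with full communication.

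(iv) For common random horizons, including geometric ones, we prove a bound of the same order for a class containing reach-avoid tasks. We show that general specifications admit no such bound.

## II. Related Work

The common information approach [3] and its refinement for control sharing [4] underlie [1]. They characterize optimal policies, but the resulting dynamic programs grow exponentially with the team. The model of [2] has two agents with independent transitions and local specifications. It allows non-additive rewards, which we do not treat.

Risk allocation divides a joint chance constraint into individual budgets [5], [6], and has recently been applied to robot teams [7]. Tensor methods certify lower bounds on satisfaction probabilities without building the joint state space [8]. The cost of decentralization has also been studied through reinforcement learning [9]. To our knowledge, earlier work gives no bound on the loss against a fully adaptive centralized controller under a joint chance constraint that is uniform in the team size and the horizon.

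With a single stage, our question concerns the posteriors of an event given independent signals, a subject studied in [10]. Our extremal example uses the feasibility inequality for reduced-form auctions [11]. The main difficulty here is sequential: a central controller can correlate the agents' runs through feedback. Lemma 2 extracts independent variables from these correlated runs. It is similar in spirit to concurrent composition in differential privacy [12], and uses the additivity of stop-loss transforms for comonotone sums [13]. We also use Doob's $h$-transform and the knapsack rounding of [14].

## III. Preliminaries

### A. Teams of Labeled POMDPs

Agent $i\in[N]=\{1,\dots,N\}$ controls a labeled POMDP $\mathscr M^i$ with finite state, action, and observation spaces and possibly time-varying kernels. Its *run* $\xi^i$ lists its states, observations, and actions at times $0,\dots,T$. Until Section VII, the horizon $T\le\infty$ is deterministic. An agent is *fully observed* if its observation is its state.

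**Assumption 1.** The initial states and noises of different agents are independent, and the kernels of each agent depend only on its own state and action. The team reward is $\sum_iR^i(\xi^i)$. The team specification is $\varphi=\varphi^1\wedge\dots\wedge\varphi^N$, where $\varphi^i$ is a property of $\xi^i$.

Assumption 1 is in force throughout. For deterministic $T$, each $R^i$ is measurable with $0\le R^i\le\Delta^i$. We call $\Delta=\sum_i\Delta^i>0$ the *reward range*.

Unless stated otherwise, $\varphi^i$ is any measurable property. This covers $\mathrm{LTL}_f$ [15] for finite $T$ and LTL for infinite $T$. We write $\mathbf F$, $\mathbf G$, $\mathbf X$, $\mathbf U$ for *eventually*, *always*, *next*, and *until*. Let $Y^i\in\{0,1\}$ indicate that $\xi^i$ violates $\varphi^i$.

### B. Policies

A *pure local policy* maps an agent's own observations and past actions to its next action. We compare three classes of team policies.

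- A *silent* policy is a probability distribution on $N$-tuples of pure local policies. The tuple is selected by a common seed before the run begins.
- A *control-sharing* policy also lets each agent see the past actions of the others, as in [1], [4].
- A *centralized* policy draws the joint action from a distribution that depends on all observations and past actions of all agents.

By Kuhn's theorem [16], each class is contained in the next, up to equality of the laws of runs. For a policy $\pi$ and a coalition $I\subseteq[N]$, define
$$\mathcal R(\pi)=\sum_i\mathbb E_\pi R^i,\qquad \operatorname{risk}_I(\pi)=\mathbb P_\pi(Y^i=1\text{ for some }i\in I).$$
We write $\operatorname{risk}$ for $\operatorname{risk}_{[N]}$.

### C. The Dickman Distribution

For an integrable random variable $X\ge0$, let $X^*$ be its nonincreasing quantile function on $(0,1)$, and set
$$J_X(p)=\int_0^pX^*(w)\,dw=\inf_{d\ge0}\{dp+\mathbb E(X-d)^+\}.$$
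Every event $E$ satisfies
$$\mathbb E[X\mathbf 1_E]\le J_X(\mathbb P(E)).\tag{1}$$

Let $x_1,x_2,\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Define
$$D=\sum_ke^{-x_k},\qquad \psi(\delta)=J_D(\delta).$$
The variable $D$ has the Dickman distribution. Its mean is one, and its density is proportional to the Dickman function $\rho$ [17]. Hence $\psi$ is continuous, concave, and increasing, with $\psi(0)=0$ and $\psi(1)=1$. Since $\log\rho(x)\sim-x\log x$ [18],
$$\psi(\delta)\sim\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\to0).$$
Tabulated values of $\rho$ give $\psi(10^{-2})<0.04$ and $\psi(10^{-6})<8\cdot10^{-6}$.

## IV. Problem Formulation and Solution Strategy

We consider the problem
$$\sup_\pi\ \mathcal R(\pi)\quad\text{s.t.}\quad\operatorname{risk}(\pi)\le\delta.\tag{P}$$
Its values over the three policy classes satisfy
$$V_{\rm sil}(\delta)\le V_{\rm cs}(\delta)\le V_{\rm cen}(\delta),$$
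with value $-\infty$ in case of infeasibility. We will convert centralized policies into silent ones. The resulting bounds also apply to every intermediate information structure.

For finite $T$, we represent each agent by a finite tree. Insert a dummy action before the first observation. After the last action, append an outcome that discloses the agent's state sequence. No decision follows this outcome, so the problem is unchanged.

A node $h$ is a sequence of action–outcome pairs, and the root is $\emptyset$. Let $P^i(o\mid h,a)$ be the conditional probability in $\mathscr M^i$ of the next outcome, which leads to the node $hao$. Outcomes of probability zero are deleted. The leaves are the runs.

**Lemma 1.** *Let $T<\infty$ and let $\pi$ be centralized.*

*(a) Given the joint history and the joint action, the next outcomes are independent with laws $P^i(\cdot\mid h^i,a^i)$.*

*(b) The randomized local policy $\beta^i(a\mid h)=\mathbb P_\pi(\text{agent }i\text{ plays }a\mid\text{its history is }h)$ gives $\xi^i$ the same law as $\pi$.*

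*(c) Suppose that $f^i\ge0$ and $\sum_oP^i(o\mid h,a)f^i(hao)\le f^i(h)$ for all $i,h,a$. Then $\mathbb E_\pi\prod_if^i(\xi^i)\le\prod_if^i(\emptyset)$. Equality holds if all the hypotheses are equalities.*

We define $\beta^i$ arbitrarily at histories of probability zero. All proofs are given in the appendices.

## V. Removing Communication

### A. Keeping the Rewards

If the agents run the policies $\beta^i$ independently, the expected reward is preserved. However, failures that coincided under $\pi$ become independent, and the risk can rise from $\delta$ to $1-(1-\delta)^N$.

We use the seed to align the failures again. Each agent decomposes $\beta^i$ into pure policies ordered from riskiest to safest, and all agents select at the same quantile. For a suitable decomposition, the resulting risks are described by independent variables defined along the centralized run.

**Lemma 2 (Independent ranks).** *Let $T<\infty$ and let $\pi$ be centralized. Each agent has pure local policies $\sigma^i_z$, piecewise constant in $z\in[0,1)$, with violation probabilities $p^i(z)$. One can choose them, and adjoin random variables $W^1,\dots,W^N$ to the run of $\pi$, so that:*

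*(a) for uniform $z$, the policy $\sigma^i_z$ gives $\xi^i$ the same law as $\pi$;*

*(b) each $p^i$ is nonincreasing;*

*(c) the variables $W^i$ are independent and uniform on $[0,1]$;*

*(d) $\mathbb P_\pi(Y^i=1,\ W^i\le c)=\int_0^1\min\{p^i(z),c\}\,dz$ for all $i$ and $c\in[0,1]$.*

By (b), the vectors $(p^i(z))_i$ form a *chain*, that is, a set totally ordered coordinatewise. Along a chain, the team risk has an additive upper bound.

**Lemma 3.** *Let $\mathcal C\subset[0,1)^N$ be a finite chain. There are measurable functions $g^i\ge0$ such that $\sum_ig^i(W^i)$ has the law of $D$ for independent uniform $W^i$, and*
$$1-\prod_i(1-p^i)\le\sum_i\int_0^{p^i}g^i(w)\,dw\qquad\text{for all }p\in\mathcal C.$$

These lemmas give our main result.

**Theorem 1.** *Let Assumption 1 hold with a deterministic horizon $T\le\infty$. For every centralized policy $\pi$, there is a silent policy $\mu$ that gives each run $\xi^i$ the same law as $\pi$ and satisfies*
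$$\operatorname{risk}_I(\mu)\le\psi(\operatorname{risk}_I(\pi))\qquad\text{for all }I\subseteq[N].$$
*In particular, $V_{\rm sil}(\psi(\delta))\ge V_{\rm cen}(\delta)$.*

**Remark 1.** The policy $\mu$ does not depend on the rewards. It preserves every individual satisfaction probability, and any number of constraints on expected additive rewards.

### B. Keeping the Risk

When the risk budget cannot be raised, we use a different construction. Each agent privately simulates its teammates under tilted dynamics. It switches to its safest policy as soon as a simulated teammate fails.

**Theorem 2.** *Let Assumption 1 hold with a deterministic horizon $T<\infty$. For every centralized policy $\pi$, there is a silent policy $\mu$, in which the agents randomize independently, such that $\operatorname{risk}(\mu)\le\operatorname{risk}(\pi)$ and*
$$\mathbb P_\mu(\xi^i=\ell)\ge\mathbb P_\pi(\xi^i=\ell\text{ and }\varphi\text{ holds})$$
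*for all agents $i$ and runs $\ell$. In particular, $V_{\rm sil}(\delta)\ge V_{\rm cen}(\delta)-\delta\Delta$.*

Thus a team without even a common seed earns at least what the centralized team earns on its successful runs.

### C. Optimality of the Bounds

**Theorem 3.** *Fix $\delta\in(0,1)$. The following hold for fully observed teams with $T\le2$ and local specifications $\mathbf G\neg b$.*

*(a) For each $\delta'\in[0,\psi(\delta))$, some team has $V_{\rm cs}(\delta')<V_{\rm cen}(\delta)$, and another has $V_{\rm sil}(\delta')<V_{\rm cs}(\delta)$.*

*(b) Some team with $\Delta=1$ has $V_{\rm cs}(\delta)=0$ and $V_{\rm cen}(\delta)=\delta$. Another has $V_{\rm sil}(\delta)=0$ and $V_{\rm cs}(\delta)=\delta$.*

Hence $\psi(\delta)$ and $\delta\Delta$ are the exact worst-case prices between any two of the three policy classes.

## VI. Planning with Single-Agent Solvers

Let $T<\infty$. By Section V, it suffices to optimize over silent policies. This is a knapsack problem over local reward levels.

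**Algorithm 1.** The inputs are a risk budget $\bar\delta$ and an accuracy $\epsilon\in(0,1]$. Put $\kappa=\epsilon\Delta/N$.

1. For each agent $i$ and each integer $0\le k\le\Delta^i/\kappa$, solve
$$s^i(k)=\max\{\mathbb P_\sigma(Y^i=0):\ \mathbb E_\sigma R^i\ge k\kappa\}\tag{L}$$
over randomized local policies $\sigma$. Discard infeasible levels.
2. Starting from $F_0(0)=1$, compute $F_i(m)=\max_kF_{i-1}(m-k)\,s^i(k)$ over the defined terms. Record the maximizing local policies.
3. Find a basic optimal probability vector $(x_m)$ for
$$\max\sum_mx_m\,m\kappa\quad\text{s.t.}\quad\sum_mx_mF_N(m)\ge1-\bar\delta.$$
4. Use the seed to draw $m$ from $x$, and run the local policies recorded for $F_N(m)$.

A basic solution has at most two nonzero entries, so the common seed is one biased coin.

**Theorem 4.** *Let Assumption 1 hold with a deterministic horizon $T<\infty$, and suppose that $V_{\rm cen}(\delta)>-\infty$. For $\bar\delta\ge\delta$, Algorithm 1 solves at most $N+N/\epsilon$ local problems and returns a silent policy $\mu$ with $\operatorname{risk}(\mu)\le\bar\delta$ and*
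$$\mathcal R(\mu)\ge V_{\rm cen}(\delta)-(\delta+\epsilon)\Delta.$$
*If $\bar\delta\ge\psi(\delta)$, then $\mathcal R(\mu)\ge V_{\rm cen}(\delta)-\epsilon\Delta$.*

*Suppose also that the agents are fully observed, the rewards are sums of stage rewards, the specifications are given as deterministic finite automata, and the data are rational. Then the running time is polynomial in $N$, $T$, $1/\epsilon$, and the input size.*

For partially observed agents, (L) is a single-agent constrained POMDP. Theorem 4 is then a reduction to that problem, and we claim no bound on the time needed to solve it.

Some relaxation is computationally necessary even when communication is free.

**Theorem 5.** *Fix a rational $c\in[1,2)$. Consider fully observed finite-horizon teams with local specifications $\mathbf G\neg b$, together with numbers $\delta,\epsilon>0$ such that $T$, $1/\delta$, and $1/\epsilon$ are polynomially bounded. It is NP-hard to distinguish*
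$$V_{\rm cs}(\delta)\ge2\delta\qquad\text{from}\qquad V_{\rm cen}(c\delta)\le2\delta-\epsilon\Delta.$$

## VII. Common Random Horizons

Now let all agents stop at one random time $T$ with finite mean. It is independent of the system and is not disclosed in advance. The rewards are sums of bounded stage rewards up to $T$, and the specifications are evaluated on the runs up to $T$. Geometric horizons give the discounted model of [1]. Since $T$ is a shared source of noise, the previous theorems do not apply.

Call a formula *safe* if every extension of a violating word violates it. Call it *co-safe* if every extension of a satisfying word satisfies it. The reach-avoid task $\mathbf Fa\wedge\mathbf G\neg b$ is a conjunction of one of each. The ordered task $\neg b\,\mathbf U(a\wedge\mathbf Fb)$ is co-safe.

Define
$$\chi(\delta)=\inf_{d\ge e}\,(d+1)\bigl(\delta+(e/d)^d\bigr).$$
For fixed $\eta>0$, the choice $d=(1+\eta)\log(1/\delta)/\log\log(1/\delta)$ makes $(e/d)^d=o(\delta)$. Hence $\chi(\delta)\le(1+o(1))\psi(\delta)$ as $\delta\to0$.

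**Theorem 6.** *Let Assumption 1 hold with a common random horizon as above.*

*(a) If each $\varphi^i$ is the conjunction of a safe and a co-safe formula, then $V_{\rm sil}(2\chi(\delta))\ge V_{\rm cen}(\delta)$. The factor $2$ can be dropped if all $\varphi^i$ are safe, or if all are co-safe.*

*(b) For all $\delta,\eta\in(0,1)$, there is a fully observed team with a geometric horizon, total reward in $[0,1]$, and local specifications $\mathbf G(b\to\mathbf X\,\mathsf{true})$, such that $V_{\rm cen}(\delta)=1$ and $V_{\rm cs}(\delta')\le\delta'+\eta$ for all $\delta'$.*

Deterministic horizons are a special case, so Theorem 3 shows that (a) is asymptotically optimal for safe specifications. Part (b) shows that a single uncontrolled source of shared noise can invalidate both bounds of Section V.

## VIII. Conclusions

For teams with independent dynamics, additive rewards, and a conjunction of local specifications, we determined the worst-case value of information sharing. With a deterministic horizon, it equals an increase of the risk budget from $\delta$ to $\psi(\delta)$. With a finite horizon and a fixed budget, it equals a $\delta$ fraction of the reward range. Single-agent planning therefore suffices to compete with centralized control for teams of any size.

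Two questions remain open. One is the best risk inflation achievable in polynomial time when communication is allowed, for which Theorems 4 and 5 leave a gap. The other is which shared states admit bounds that are uniform in the team size.

## References

[1] K. C. Kalagarla, D. Kartik, D. Shen, R. Jain, A. Nayyar, and P. Nuzzo, "Optimal control of logically constrained partially observable and multi-agent Markov decision processes," arXiv:2305.14736, 2023.

[2] K. C. Kalagarla, M. Low, R. Jain, A. Nayyar, and P. Nuzzo, "Compositional planning for logically constrained multi-agent Markov decision processes," arXiv:2410.04004, 2024.

[3] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, 2013.

[4] A. Mahajan, "Optimal decentralized control of coupled subsystems with control sharing," *IEEE Trans. Autom. Control*, 2013.

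[5] M. Ono and B. C. Williams, "Market-based risk allocation for multi-agent systems," *AAMAS*, 2010.

[6] M. Ono, B. C. Williams, and L. Blackmore, "Probabilistic planning for continuous dynamic systems under bounded risk," *J. Artif. Intell. Res.*, 2013.

[7] D. S. Sundarsingh, V. Renganathan, and Y. Kantaros, "Safe multi-robot planning under motion uncertainty with a team-wide risk budget," arXiv:2612.04167, 2026.

[8] R. Wang, G. Delimpaltadakis, L. Laurenti, and S. Haesaert, "Efficient control of multi-agent robust MDPs through tensor trees," arXiv:2611.13672, 2026.

[9] P. Bhustali, P. G. Morato, K. G. Papakonstantinou, and C. P. Andriotis, "The price of decentralization in managing engineering systems through multi-agent reinforcement learning," arXiv:2603.11884, 2026.

[10] K. He, F. Sandomirskiy, and O. Tamuz, "Private private information," arXiv:2112.14356, 2021.

[11] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, 1991.

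[12] S. Vadhan and W. Zhang, "Concurrent composition theorems for differential privacy," *STOC*, 2023.

[13] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke, "The concept of comonotonicity in actuarial science and finance: Theory," *Insurance Math. Econom.*, 2002.

[14] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 1975.

[15] G. De Giacomo and M. Y. Vardi, "Linear temporal logic and linear dynamic logic on finite traces," *IJCAI*, 2013.

[16] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*, 1953.

[17] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. EMS, 2003.

[18] N. G. de Bruijn, "The asymptotic behaviour of a function occurring in the theory of primes," *J. Indian Math. Soc.*, 1951.

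[19] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

## Appendix A: Proof of Lemma 1

By Assumption 1, the probability of a joint partial run is a product of policy factors and one factor per agent. The policy factors involve only observations and actions. The factor of agent $i$ involves only its own partial run. Given the joint history and joint action, the state sequences are therefore independent, and each has its single-agent posterior. This proves (a).

By (a), the next outcome of agent $i$ has law $P^i(\cdot\mid h,a)$ given only its own history and action. Induction on the depth gives (b).

For (c), part (a) shows that $\prod_if^i(h^i)$ is a supermartingale along the run. It is a martingale in the case of equality. ∎

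## Appendix B: Proof of Lemma 2

Fix an agent and omit its index. Let $\beta$ be as in Lemma 1(b).

*Step 1: the pure policies.* Working from the leaves to the root, we construct at each node $h$ pure continuation policies $\sigma_{h,z}$ that are piecewise constant in $z$. Their uniform mixture has the same law as $\beta$ started at $h$. Their violation probabilities $p_h(z)$ are nonincreasing.

At a leaf $\ell$, we have $p_\ell(z)=Y(\ell)$. At any other node, let $\sigma_{ha,z}$ play $a$ and then, after outcome $o$, follow $\sigma_{hao,z}$ with the same $z$. Its violation probability is
$$p_{ha}(z)=\sum_oP(o\mid h,a)\,p_{hao}(z).$$

Drawing $a$ from $\beta(\cdot\mid h)$ and $z$ uniformly gives a finite mixture of pure policies with the required law. Sort these policies by decreasing violation probability, and assign them consecutive intervals of $[0,1)$ with lengths equal to their weights. This defines $\sigma_{h,z}$. At the root we obtain (a) and (b).

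Put $K_h(c)=\int_0^1\min\{p_h(z),c\}\,dz$. Sorting does not change integrals, so
$$K_h(c)=\sum_a\beta(a\mid h)\int_0^1\min\{p_{ha}(z),c\}\,dz.\tag{2}$$

*Step 2: splitting a level among the outcomes.* Fix any $h$ and $a$. The vectors $(p_{hao}(z))_o$ form a finite chain. Add the all-zero and all-one vectors, and join consecutive vectors by segments. The weighted mean with weights $P(o\mid h,a)>0$ increases strictly along this path, so we may use it as the parameter.

We obtain continuous nondecreasing maps $\Gamma_{hao}$ of $[0,1]$ onto itself such that
$$\sum_oP(o\mid h,a)\Gamma_{hao}(c)=c,\qquad\Gamma_{hao}(p_{ha}(z))=p_{hao}(z).\tag{3}$$
By monotonicity,
$$\min\{p_{hao}(z),\Gamma_{hao}(c)\}=\Gamma_{hao}(\min\{p_{ha}(z),c\}).$$
Average over $o$ using (3), integrate over $z$, and apply (2). This gives
$$K_h(c)=\sum_{a,o}\beta(a\mid h)P(o\mid h,a)\,K_{hao}(\Gamma_{hao}(c)).\tag{4}$$

*Step 3: the ranks.* Define distribution functions on $[0,1]$ by
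$$\Phi_\emptyset(c)=c,\qquad\Phi_{hao}=\Gamma_{hao}\circ\Phi_h.$$
By (3), $\sum_oP(o\mid h,a)\Phi_{hao}(c)=\Phi_h(c)$ for **every** action $a$.

Given the joint run of $\pi$, draw the variables $W^i$ independently with distribution functions $\Phi^i_{\xi^i}$. Lemma 1(c) yields
$$\mathbb P_\pi(W^i\le c_i\text{ for all }i)=\mathbb E_\pi\prod_i\Phi^i_{\xi^i}(c_i)=\prod_ic_i,$$
which is (c).

By (4), $K_h(\Phi_h(c))$ is a martingale along the run of $\beta$. At a leaf, $K_\ell(c)=Y(\ell)c$. Using Lemma 1(b), we conclude that
$$K_\emptyset(c)=\mathbb E_\beta[Y\Phi_\xi(c)]=\mathbb P_\pi(Y=1,\ W\le c).$$
This is (d). ∎

## Appendix C: Proof of Lemma 3

The vectors $(-\log(1-p^i))_i$, for $p\in\mathcal C$, form a chain in $[0,\infty)^N$. Join the origin and these vectors in order by segments, and continue in the direction $(1,\dots,1)$. Parametrize this path by the sum of its coordinates. We obtain continuous nondecreasing functions $\Lambda^i$ with $\sum_i\Lambda^i(x)=x$.

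Let $\Pi^i$ be independent Poisson processes on $(0,\infty)$ with mean functions $\Lambda^i$, and put $D^i=\sum_{s\in\Pi^i}e^{-s}$. Their superposition has unit rate, so $\sum_iD^i$ has the law of $D$. Set $g^i=(D^i)^*$. Then $\sum_ig^i(W^i)$ also has this law.

Fix $p\in\mathcal C$ and let $x=-\sum_i\log(1-p^i)$. The event $E^i$ that $\Pi^i$ meets $(0,x]$ has probability $1-e^{-\Lambda^i(x)}=p^i$. By (1),
$$\int_0^{p^i}g^i\ \ge\ \mathbb E[D^i\mathbf 1_{E^i}]\ \ge\ \mathbb E\sum_{s\in\Pi^i,\ s\le x}e^{-s}=\int_0^xe^{-s}\,d\Lambda^i(s).$$
The right-hand sides sum to $1-e^{-x}=1-\prod_i(1-p^i)$. ∎

## Appendix D: Proof of Theorem 1

*Finite horizon.* Let $\mu$ draw one uniform $z$ and run $(\sigma^1_z,\dots,\sigma^N_z)$. By Lemma 2(a), the local laws are preserved. The runs are independent given $z$, so
$$\operatorname{risk}_I(\mu)=\int_0^1\Bigl[1-\prod_{i\in I}(1-p^i(z))\Bigr]dz.$$

Lemma 2(d) equates the distribution functions of two finite measures. Hence every measurable $g\ge0$ satisfies
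$$\mathbb E_\pi[Y^ig(W^i)]=\int_0^1\!\int_0^{p^i(z)}g(w)\,dw\,dz.\tag{5}$$

Fix a nonempty $I$ and $\lambda\in(0,1)$. Apply Lemma 3 to the chain of vectors $(\lambda p^i(z))_{i\in I}$. Let $E$ be the event that some agent in $I$ violates its specification. Then
$$\begin{aligned}
\int_0^1\Bigl[1-\prod_{i\in I}(1-\lambda p^i(z))\Bigr]dz
&\le\sum_{i\in I}\int_0^1\!\int_0^{p^i(z)}g^i(w)\,dw\,dz\\
&\overset{a}{=}\sum_{i\in I}\mathbb E_\pi[Y^ig^i(W^i)]\\
&\le\mathbb E_\pi\Bigl[\mathbf 1_E\sum_{i\in I}g^i(W^i)\Bigr]\overset{b}{\le}\psi(\mathbb P_\pi(E)).
\end{aligned}$$
Step $a$ is (5). Step $b$ follows from (1), because the sum has the law of $D$ by Lemmas 2(c) and 3. Letting $\lambda\uparrow1$ proves the claim. The policy $\mu$ does not depend on $I$.

*Infinite horizon.* Tuples of pure local policies form a countable product of finite sets, which is a compact metrizable space. Silent policies are therefore weakly sequentially compact. The probability of any event involving finitely many steps is continuous in the policy.

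By martingale convergence, there are indicators $Y^i_n$, depending on $\xi^i$ only up to time $n$, such that
$$e_n=\sum_i\mathbb P_\pi(Y^i_n\ne Y^i)\to0.$$
Apply the finite-horizon result to these indicators. After time $n$, let each agent follow $\beta^i$ with fresh randomness. The resulting silent policy $\mu_n$ gives each infinite run the same law as $\pi$. Thus, for all $I$,
$$\operatorname{risk}_I(\mu_n)\le e_n+\psi\bigl(\min\{1,\operatorname{risk}_I(\pi)+e_n\}\bigr).$$

Let $\mu$ be the weak limit of a subsequence. It has the same local laws, since these are determined by events involving finitely many steps. For fixed $m$, taking limits along the subsequence gives
$$\operatorname{risk}_I(\mu)\le e_m+\lim_n\mathbb P_{\mu_n}(Y^i_m=1\text{ for some }i\in I)\le2e_m+\psi(\operatorname{risk}_I(\pi)).$$
Now let $m\to\infty$. ∎

## Appendix E: Proof of Theorem 2

Write $\delta=\operatorname{risk}(\pi)$. The claim is trivial if $\delta=1$, so assume $\delta<1$.

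Let $v^i(h)$ be the largest probability of satisfying $\varphi^i$ from node $h$. Thus
$$v^i(\ell)=1-Y^i(\ell),\qquad v^i(h)=\max_a\sum_oP^i(o\mid h,a)\,v^i(hao).$$
A *safest policy* always plays a maximizing action. Lemma 1(b) gives $v^i(\emptyset)>0$.

*The killed system.* At nodes with $v^i(h)>0$, define
$$\tilde P^i(o\mid h,a)=P^i(o\mid h,a)\,\frac{v^i(hao)}{v^i(h)}.$$
These numbers sum to at most one. With the remaining probability, the agent is *killed*. Nodes with $v^i=0$ are never reached in this system, and an agent following a safest policy is never killed.

The ratios telescope along a run. Hence, for every randomized local policy $\sigma$ and every leaf $\ell$,
$$\mathbb P_\sigma(\ell)\,(1-Y^i(\ell))=v^i(\emptyset)\,\tilde{\mathbb P}_\sigma(\ell).\tag{6}$$
Both sides vanish if the path to $\ell$ meets a node with $v^i=0$.

Now run $\pi$ on the product of the killed systems, stopping at the first step at which someone is killed. Lemma 1(a) and the same telescoping give
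$$\mathbb P_\pi(\xi^i=\ell,\ \varphi\text{ holds})=\tilde{\mathbb P}_\pi(\xi^i=\ell,\ \text{nobody is killed})\prod_jv^j(\emptyset).\tag{7}$$
If the process is stopped, *blame* the killed agent of lowest index. Let $\delta_i$ be the probability that agent $i$ is blamed. Summing (7) over $\ell$ gives
$$1-\delta=\Bigl(1-\sum_i\delta_i\Bigr)\prod_jv^j(\emptyset).\tag{8}$$

*The local policy $\sigma^i$.* Agent $i$ keeps private copies of all other agents, which evolve under the killed dynamics. At each step, it draws a joint action from $\pi$, using its own real history and the simulated histories. It then samples the transitions of the copies and acts as follows.

- If a copy $j<i$ is killed, it switches to a safest policy at once.
- Otherwise, it plays its component of the joint action. If a copy $j>i$ was killed, it switches to a safest policy from the next step on.

A switch is permanent and ends the simulation. Let $\mu$ run the policies $\sigma^i$ with independent randomness.

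*Analysis.* Consider $\sigma^i$ acting in the killed system of agent $i$. As long as nobody is killed, the agent and its copies evolve as the joint killed system under $\pi$. Agent $i$ can be killed only at a step with no earlier killing and no killing of a lower index. Therefore
$$\tilde{\mathbb P}_{\sigma^i}(\text{killed})=\delta_i,\qquad\tilde{\mathbb P}_{\sigma^i}(\ell)\ge\tilde{\mathbb P}_\pi(\xi^i=\ell,\ \text{nobody is killed}).$$

The first relation, together with (6) and (8), gives
$$1-\operatorname{risk}(\mu)=\prod_iv^i(\emptyset)(1-\delta_i)\ge\Bigl(1-\sum_i\delta_i\Bigr)\prod_iv^i(\emptyset)=1-\delta.$$
The second, together with (6), (7), and $v^j(\emptyset)\le1$, gives the stated inequality between the laws. Finally,
$$\mathbb E_\mu R^i\ge\mathbb E_\pi[R^i\mathbf 1_{\{\varphi\text{ holds}\}}]\ge\mathbb E_\pi R^i-\delta\Delta^i.$$
Summing over $i$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

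*(a)* Let $N\ge2$, and let $W^1,\dots,W^N$ be independent and uniform. Divide $[0,1]$ into $N^3$ equal cells. The initial state of agent $i$ is the cell containing $W^i$. At time $0$, the agent may *pass*, which earns nothing and is safe. It may instead *take*, which leads to a state labeled $b$ and earns
$$X^i=\mathbb E[(W^i)^{N-1}\mid\text{cell}].$$

No earlier actions exist at time $0$, so control sharing is of no use. Under a pure policy, suppose that agent $i$ takes with probability $p_i$. Its expected reward is at most $\int_{1-p_i}^1w^{N-1}dw$. By the inequality of arithmetic and geometric means, the team reward is at most
$$1-\frac1N\sum_i(1-p_i)^N\le1-\prod_i(1-p_i),$$
which is the risk. Averaging over the seed gives $V_{\rm cs}(\delta')\le\delta'$.

A centralized policy can make all agents take on the top $\delta$ fraction of the distribution of $X=\sum_iX^i$, randomizing at ties. Hence $V_{\rm cen}(\delta)\ge J_X(\delta)$.

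We have $|X-\sum_i(W^i)^{N-1}|\le1/N$. For $s\ge0$, the Laplace transform of the latter sum is
$$\Bigl(1-\frac1{N-1}\int_0^\infty(1-e^{-se^{-x}})\,e^{-x/(N-1)}dx\Bigr)^N.$$
It converges to $\exp\bigl(-\int_0^\infty(1-e^{-se^{-x}})\,dx\bigr)$, the Laplace transform of $D$. Thus $X$ converges to $D$ in distribution, and the quantile functions converge almost everywhere. By Fatou's lemma, $\liminf_NJ_X(\delta)\ge\psi(\delta)>\delta'$. A large $N$ gives the first team.

For the second team, insert an initial step whose actions affect nothing. Under control sharing, the agents use it to announce their states, and so attain $J_X(\delta)$. The bound for silent policies is unchanged.

*(b)* Take two agents. Agent 1 earns nothing, and violates its specification exactly when its initial state is labeled $b$. This has probability $\delta$. At time $0$, agent 2 may earn reward $1$ by violating its own specification.

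The reward never exceeds the risk. A centralized policy lets agent 2 take the reward exactly when agent 1 has failed, so $V_{\rm cen}(\delta)=\delta$. A control-sharing policy with reward $x$ has risk $\delta+(1-\delta)x$, so $V_{\rm cs}(\delta)=0$. Inserting an announcement step gives the second team. ∎

## Appendix G: Proofs of Theorems 4 and 5

*Theorem 4.* The number of local problems is at most $\sum_i(1+\Delta^i/\kappa)=N+N/\epsilon$.

Take any silent policy of risk at most $\bar\delta$; one exists by Theorem 2. For each value of its seed, let $r^i$ and $s^i$ be the expected reward and the satisfaction probability of agent $i$. Put $m=\sum_i\lfloor r^i/\kappa\rfloor$. Then
$$F_N(m)\ge\prod_is^i,\qquad m\kappa\ge\sum_ir^i-\epsilon\Delta.$$
The law of $m$ is therefore feasible in step 3, whose value is at least $V_{\rm sil}(\bar\delta)-\epsilon\Delta$.

The policies recorded for $F_N(m)$ earn at least $m\kappa$ and satisfy $\varphi$ with probability $F_N(m)$. The output thus has risk at most $\bar\delta$ and reward at least $V_{\rm sil}(\bar\delta)-\epsilon\Delta$. Theorems 2 and 1 give the two stated bounds.

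In the fully observed case, (L) is a linear program in the occupancy measures of the product of $\mathscr M^i$ with its automaton [2], [19]. Step 2 uses $O(N^2/\epsilon^2)$ operations on products of at most $N$ values of such programs. Step 3 is another linear program of polynomial size. ∎

*Theorem 5.* Put $\eta=(2-c)/4$. We use the following consequence of [20], [21]. There is a finite alphabet for which it is NP-hard, given $m$ constraints each on two distinct variables, to distinguish satisfiable instances from those in which every assignment satisfies at most $\eta m$ constraints. We may assume that each constraint has a satisfying pair of labels.

Create one agent per variable. At time $0$, each agent chooses a label irrevocably. There follows one *slot* for each constraint and each of its satisfying pairs. Let $K\ge m$ be the number of slots, and set
$$q=\frac{\eta}{4K},\qquad\delta=mq^2,\qquad\epsilon=\frac{\eta\delta}{K}.$$

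In a slot, each of the two agents concerned independently receives an *offer* with probability $q$, provided that its label agrees with the slot's pair. A slot has two steps. The first has actions without effect, which can announce an offer. In the second, an agent with an offer may take it, earning $1$ and visiting a state labeled $b$. Offers expire at the end of their slot. We may take $\Delta=2K$.

Suppose that the instance is satisfiable. The agents choose a satisfying assignment, and take offers exactly in slots with two offers. Control sharing suffices for this. There are $m$ slots in which two offers are possible, so the reward is $2mq^2=2\delta$ and the risk is at most $\delta$.

Suppose instead that every assignment satisfies at most $\eta m$ constraints. Consider a centralized policy with risk $x\le c\delta$. The labels are fixed before any offer appears, so some slot has two offers with probability at most $\eta\delta$. The first slot in which an offer is taken therefore contributes at most $x+\eta\delta$ to the expected reward. Given the history up to that slot, the expected number of later offers is at most $2Kq=\eta/2$. The reward is thus at most
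$$x(1+\eta/2)+\eta\delta\le(c+2\eta)\delta=2\delta-\epsilon\Delta.\qquad∎$$

## Appendix H: Proof of Theorem 6

### Part (a)

*Step 1: reduction to a maximum.* Regard policies as acting on infinite runs, and let $R^i$ now denote the reward averaged over $T$. For a fixed infinite run, consider the probabilities over $T$ of violating the safe part and the co-safe part of $\varphi^i$. Let $C^i$ be the larger of the two, and put $M=\max_iC^i$.

The sets of horizons violating the safe parts are upper sets of integers, so they are nested. Those violating the co-safe parts are lower sets, and are also nested. Hence every policy satisfies
$$\mathbb EM\le\operatorname{risk}\le2\,\mathbb EM,$$
and $\operatorname{risk}=\mathbb EM$ if only one kind of formula occurs.

For $\theta>0$, let $S(\theta)$ be the supremum of $\mathcal R(\mu)-\theta\,\mathbb E_\mu M$ over silent $\mu$. We will show that every centralized $\pi$ and every $d\ge e$ satisfy
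$$\mathcal R(\pi)\le S(\theta)+\theta(d+1)\bigl(\mathbb E_\pi M+(e/d)^d\bigr).\tag{9}$$

To see that this suffices, note that $R^i$ and $C^i$ are uniform limits of functions of finitely many steps, because $\mathbb ET<\infty$. By the compactness noted in Appendix D, the pairs $(\mathbb E_\mu M,\mathcal R(\mu))$ of silent policies form a compact convex set.

Let $\operatorname{risk}(\pi)\le\delta$, and suppose that this set misses $\{(x,r):x\le\chi(\delta),\ r\ge\mathcal R(\pi)\}$. Strict separation gives nonnegative coefficients, which can be perturbed to be positive. We obtain some $\theta>0$ with $S(\theta)<\mathcal R(\pi)-\theta\chi(\delta)$, contradicting (9). Hence a silent policy has $\mathcal R(\mu)\ge\mathcal R(\pi)$ and $\mathbb E_\mu M\le\chi(\delta)$, as required.

Both sides of (9) are continuous under uniform approximation of $R^i$ and $C^i$. It therefore suffices to prove (9) on finite trees, with $C^i\in[0,1]$.

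*Step 2: local levels.* For $c\in[0,1]$, define
$$w^i_h(c)=\max_\sigma\mathbb E_\sigma[R^i-\theta(C^i-c)^+\mid h],\qquad w^i_{ha}=\sum_oP^i(o\mid h,a)\,w^i_{hao},$$
where $\sigma$ ranges over local continuation policies. These functions are nondecreasing and $\theta$-Lipschitz, and $w^i_{ha}\le w^i_h$.

Since $M\le c+\sum_i(C^i-c)^+$, we have
$$S':=\max_c\Bigl\{\sum_iw^i_\emptyset(c)-\theta c\Bigr\}\le S(\theta).$$
Also $\sum_iw^i_\emptyset(0)\le S'\le\sum_iw^i_\emptyset(1)$, so some $c_0$ satisfies $\sum_iw^i_\emptyset(c_0)=S'$.

Fix an agent and omit its index. We assign a level $c_h$ to each node, starting from $c_\emptyset=c_0$, and write
$$\alpha_h=w_h(c_h),\qquad y_h(c)=(w_h(c)-\alpha_h)^+\in[0,\theta c].$$
Given $h$ and $a$, we have $w_{ha}(c_h)\le\alpha_h$. If $w_{ha}(1)\ge\alpha_h$, choose $c'\in[c_h,1]$ with $w_{ha}(c')=\alpha_h$. Otherwise put $c'=1$. Give every child $hao$ the level $c'$. Then
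$$\sum_oP(o\mid h,a)\,\alpha_{hao}\le\alpha_h,\qquad\sum_oP(o\mid h,a)\,y_{hao}(c)\le y_h(c).\tag{10}$$
The first inequality holds by construction. In the second, the left side vanishes for $c\le c'$. For $c>c'$, it equals $w_{ha}(c)-\alpha_h$.

At the roots, the choice of $c_0$ gives $\sum_iy^i_\emptyset(c)\le\theta c$ for every $c$.

*Step 3: a tail bound.* For $c>0$, let $Z(c)=\sum_iy^i_{\xi^i}(c)/(\theta c)$. We have $d^x\le1+(d-1)x$ on $[0,1]$. By (10) and Lemma 1(c),
$$\mathbb E_\pi d^{Z(c)}\le\prod_i\Bigl(1+(d-1)\frac{y^i_\emptyset(c)}{\theta c}\Bigr)\le e^{d-1}.$$
Since $x^+\le d^x$ for all real $x$, it follows that $\mathbb E_\pi(Z(c)-d)^+\le(e/d)^d$.

At the leaves, $C^i\le M$, so
$$R^i=w^i_{\xi^i}(M)\le\alpha^i_{\xi^i}+y^i_{\xi^i}(M).$$
Put $b_k=(d/(d+1))^k$ for $k\ge0$. If $b_{k+1}<M\le b_k$, then
$$\sum_iy^i_{\xi^i}(M)\le\theta b_kZ(b_k)\le\theta(d+1)M+\theta\sum_{j\ge0}b_j(Z(b_j)-d)^+.$$
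The final bound also holds when $M=0$.

Take expectations. By (10), $\mathbb E_\pi\sum_i\alpha^i_{\xi^i}\le S'$. Since $\sum_jb_j=d+1$, we obtain (9).

### Part (b)

The formula $\mathbf G(b\to\mathbf X\,\mathsf{true})$ says that the last state is not labeled $b$. Choose a prime $p>1/\delta$, then $N\ge3p/\eta$, and then $r$ with $N^2p^{-r}\le\eta/3$. Put $n=Nr+1$, and let $(x_t)_{t\ge1}$ cycle periodically through $\mathbb F_p^n$.

The initial state of agent $i$ is a uniformly random $r\times n$ matrix $A^i$ over $\mathbb F_p$. At time $0$, the agent chooses a nonzero vector $a^i\in\mathbb F_p^n$, and earns $1/N$ if $A^ia^i=0$. Later actions have no effect. Its state at time $t\ge1$ is labeled $b$ exactly when $\langle a^i,x_t\rangle=0$.

Suppose first that $T\ge1$ and $x_T$ is uniform. The $Nr$ equations always have a common nonzero solution. A centralized policy assigns it to every agent, which gives reward $1$ and risk $1/p$.

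Under a pure control-sharing policy, $a^i$ depends only on $A^i$. Hence $\mathbb P(A^ja^i=0)=p^{-r}$ for $j\ne i$. Outside an event of probability at most $N^2p^{-r}$, the rewarded agents therefore hold pairwise nonparallel vectors.

Condition on such an outcome, with $K$ rewarded agents. Their violation events are pairwise independent, each with probability $1/p$. For $K\ge1$, Chebyshev's inequality shows that none occurs with probability at most $p/K$. The conditional risk is thus at least $(K-p)/N$, a bound that is trivial when $K\le p$. Averaging, also over the seed, gives
$$\mathcal R\le\operatorname{risk}+p/N+N^2p^{-r}\le\operatorname{risk}+2\eta/3.$$

Finally, take $T$ geometric. As its mean grows, $\mathbb P(T=0)\to0$ and $x_T$ converges to the uniform law in total variation. For a large enough mean, the risk of every policy changes by at most $\min\{\eta/3,\ \delta-1/p\}$, and the rewards do not change. ∎
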